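\documentclass[onecolumn,amsmath,amssymb]{revtex4}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\def\E{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\sgn{\mathrm{sgn}}

\begin{document}

\title{Matrix product approximation for image restoration:\\
superpolynomial convergence at every temperature\\ for a correctly specified ferromagnetic prior}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the deterministic computation of the thermal averages needed for Bayesian image restoration on the square lattice.
Sampling and correlation decay methods reach accuracy $\epsilon$ at a cost per pixel that is a power of $1/\epsilon$.
We prove that a matrix product approximation needs only $\exp\{(\log\frac1\epsilon)^{1/2+o(1)}\}$ operations per pixel, so its error falls faster than every power of the cost.
If the image is drawn from a known nearest neighbor ferromagnetic Ising prior and sent through a known informative memoryless channel with positive likelihoods, this accuracy is reached at each pixel with probability $1-\epsilon$, at every positive temperature and every noise level.
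For Gaussian noise the exact MPM (maximizer of the posterior marginals) estimate of all $N$ pixels is then obtained in $N^{1+o(1)}$ operations with high probability.
The same rate holds for every nearest neighbor system on the square lattice with finitely many states, bounded interactions and strong spatial mixing, where it gives a deterministic almost linear time approximation of the partition function.
For worst case data, the exponent $1/2$ cannot be lowered unless the counting exponential time hypothesis fails.
\end{abstract}

\maketitle

\section{Introduction}

Image restoration asks for an estimate of an original image from a noisy copy.
In the Bayesian approach, a prior that favors equal neighboring pixels is combined with a model of the noise \cite{Geman}.
For binary images the posterior is an Ising model whose external fields are the data.

The most probable image, or MAP estimate, is a ground state and can be found by a minimum cut \cite{Greig}.
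The expected number of correct pixels is maximized by a different rule, the MPM estimate, which takes the sign of the thermal average at each pixel \cite{Marroquin,NW}.
These averages are usually obtained by sampling.
Even with independent samples, an empirical average needs of order $\epsilon^{-2}$ terms to reach accuracy $\epsilon$.

Shouno, Wada and Okada \cite{SWO} asked how much is lost when sampling is replaced by a deterministic computation with analog variables.
For the infinite range model they found that the naive mean field equations lose little and converge much faster.
For the nearest neighbor prior the loss was clear: at $T=2.15$, slightly below the critical temperature, the overlap fell from $0.879$ to $0.837$.
They left open the problem of a better deterministic method for this prior.

Bethe and cluster variation methods improve on the naive equations in practice \cite{Tanaka}, and local estimators are known to be nearly optimal in related problems on amenable graphs \cite{EM}.
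The rigorous deterministic rates that we know of are polynomial.
Under suitable mixing or analyticity assumptions, correlation decay \cite{Weitz,MP} and Taylor expansion \cite{PR} cost $\epsilon^{-C}$ per site, where $C$ grows with the correlation length.
These bounds need not beat sampling.
For the partition function of $N$ spins on the square lattice with strong spatial mixing, Anand {\it et al.} \cite{Anand} obtained a randomized algorithm with running time $N^{2-c}$ at fixed accuracy.

In this paper we show that a deterministic method beats every power law.
It uses
\begin{equation}
 k(\epsilon)=\exp\bigl(C\sqrt r\,(\log r)^2\bigr),\qquad r=\log(1/\epsilon),
 \label{eq:cost}
\end{equation}
operations per pixel, whatever the size of the image.
Equivalently, $k$ operations give the error $\exp\{-c(\log k)^2/(\log\log k)^4\}$.
We prove this in two settings.
In the first, the data come from the assumed ferromagnetic prior and channel, the temperature and noise level are arbitrary, and the guarantee at each pixel holds with probability $1-\epsilon$.
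This covers the experiment of Ref.~\cite{SWO}.
In the second, the system is any one with bounded nearest neighbor interactions and strong spatial mixing.
This covers every received image when the decoding temperature is above the critical one.

The method compresses transfer matrices into matrix products.
It belongs to the family of Baxter's variational method and its descendants \cite{Baxter,NO}, and it doubles the length of the product at each step, as in Ref.~\cite{XTRG}.
Singular values that decay like $\exp\{-c(\log k)^2\}$ are known in integrable models and have been argued to be universal away from criticality \cite{OHA}.
Rigorous subpolynomial bounds are known for one-dimensional quantum systems \cite{AKLV,KAA}.
Our contribution is such a bound for inhomogeneous two-dimensional systems outside any perturbative regime, including posteriors that contain rare, strongly correlated regions.
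The proof borrows three ideas: choosing the cheapest of many parallel cuts \cite{Baker,AKLV,Nederlof}, tracing a block dynamics backward in time \cite{PW,Spinka}, and resampling defects until none is left \cite{MT}.

In \S\ref{sec:model} we define the two settings and the method, and prove that the transfer matrices have low approximate rank.
In \S\ref{sec:results} we deduce the rate (\ref{eq:cost}), apply it to the MPM estimate and the partition function, and prove the conditional lower bound.

\section{Model and Analysis}
\label{sec:model}

\subsection{Formulation of the restoration problem}

Let $V\subset\mathbb Z^2$ have $N$ sites, each with $q$ states. We consider distributions
\begin{equation}
 \pi(\sigma)=\frac1Z\prod_{i}p_i(\sigma_i)\prod_{\langle ij\rangle}e^{J_{ij}(\sigma_i,\sigma_j)},
 \qquad |J_{ij}|\le\beta,
 \label{eq:pi}
\end{equation}
where $\langle ij\rangle$ runs over nearest neighbors and each $p_i$ is a positive probability vector.
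To avoid special cases at the border, we fill the rest of $\mathbb Z^2$ with independent dummy sites, with $J_{ij}=0$ on the new edges.
Distances are in the maximum norm, and $\Lambda_R(i)$ is the square of radius $R$ around $i$.

\medskip\noindent{\bf Setting (A): data generated by the model.}
The original image $\xi\in\{\pm1\}^V$ has the prior
\[
 P_s(\xi)\propto\exp\Bigl(\sum_{\langle ij\rangle}\beta_{ij}\xi_i\xi_j+\sum_ib_i\xi_i\Bigr),
 \qquad 0\le\beta_{ij}\le\beta<\infty,\quad b_i\in\mathbb R .
\]
Given $\xi$, the received values $\tau_i$ are independent with densities $P_{\rm out}(\tau_i|\xi_i)$.
The two densities are positive with respect to a common measure and define different laws.
Gaussian noise and random flips with probability in $(0,\frac12)$ are examples.
The posterior has the form (\ref{eq:pi}) with $J_{ij}=\beta_{ij}\sigma_i\sigma_j$ and $p_i(s)\propto e^{b_is}P_{\rm out}(\tau_i|s)$.
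The MPM estimate is $\sgn\langle\sigma_i\rangle$, where $\langle\cdot\rangle$ is the average under $\pi$.

\medskip\noindent{\bf Setting (B): strong spatial mixing.}
There are $C_0,\kappa>0$ with the following property.
Let $i\in U\subset V$, and take two configurations outside $U$ that agree on $\Lambda_R(i)\setminus U$.
Then the two conditional laws of $\sigma_i$ differ by at most $C_0e^{-3\kappa R}$ in total variation.

\medskip
A ferromagnet with $\beta<\beta_c=\frac12\log(1+\sqrt2)$ satisfies (B) uniformly in its fields.
Indeed, the difference between the magnetizations under plus and minus boundary conditions is largest at zero field \cite{DSS}.
At zero field it increases with the couplings and decays exponentially for $\beta<\beta_c$ \cite{DRT}.

Below, $c$ and $C$ denote positive constants that may change from line to line.
They depend only on $\beta$ and the channel in (A), and only on $\beta,q,C_0,\kappa$ in (B).

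\subsection{Matrix product approximation}
\label{sec:method}

Put the pixel $o$ of interest at the origin. Let $R+1$ be a power of two and $n=2R+1$.
Freeze all spins outside the window $\Lambda_R(o)$ in the state $1$.
In this subsection $\sigma$ and $\sigma'$ denote configurations of a row of $n$ spins.

Let $D_y$ be the diagonal matrix whose entry $D_y(\sigma)$ is the product of the site weights and horizontal edge weights in row $y$, including the two edges that leave the window.
Let $K_{y,y+1}(\sigma,\sigma')$ be the product of the vertical edge weights between rows $y$ and $y+1$. Define
\begin{equation}
 K_{y,y''}=K_{y,y'}D_{y'}K_{y',y''}\qquad(y<y'<y'').
 \label{eq:compose}
\end{equation}
The probability of $\sigma_o=s$ in the window is proportional to
\begin{equation}
 \sum_{\sigma:\,\sigma_o=s}K_{-R-1,0}({\bf 1},\sigma)\,D_0(\sigma)\,K_{0,R+1}(\sigma,{\bf 1}).
 \label{eq:window}
\end{equation}

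A {\it matrix product of size $\chi$} is a function
\[
 K(\sigma,\sigma')=G_{-R}(\sigma_{-R},\sigma'_{-R})\cdots G_R(\sigma_R,\sigma'_R),
\]
where the factors are matrices with at most $\chi$ rows and columns, the first a row vector and the last a column vector.
For $\chi=1$ the columns of the image decouple, as in a mean field approximation.
The matrix $K_{y,y+1}$ has size $1$, and $D_y$ has size $q$.

A {\it cut} is a vertical line between two adjacent columns.
It turns $K$ into a matrix whose row index lists the variables $(\sigma_x,\sigma'_x)$ on its left and whose column index lists those on its right.
We call the rank of this matrix the rank across the cut.
We use the standard compression by successive singular value decompositions \cite{Oseledets}.
It turns a matrix product $K$ of size $\chi'$ into one of size $\chi$ in $O(n\chi'^3)$ operations.
If, for each cut, $K$ is within Frobenius distance $\delta$ of a function of rank at most $\chi$ across that cut, then the output $\tilde K$ satisfies
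\begin{equation}
 \|\tilde K-K\|_F\le\sqrt n\,\delta .
 \label{eq:svd}
\end{equation}
As usual we count operations on real numbers and charge a cubic cost for a matrix factorization. Finite precision is discussed after Theorem~\ref{thm:main}.

The method starts from the matrices $K_{y,y+1}$.
It merges them in adjacent pairs by (\ref{eq:compose}) and compresses each product from size $q\chi^2$ to size $\chi$.
After $\log_2(R+1)$ levels of merging, it evaluates (\ref{eq:window}) and normalizes.
We call the result $\tilde\pi_o(s)$, and take the uniform law if normalization is impossible.
The total cost is $O(n^2\chi^6)$.
We must now find how large $R$ and $\chi$ need to be.

\subsubsection{Influence of the boundary}

Divide $\mathbb Z^2$ into $L\times L$ {\it cells}, indexed by $z\in\mathbb Z^2$.
The {\it block} $B_z$ is the union of the cell $z$ and its eight neighbors.
We give the cells $16$ colors according to $z \bmod 4$. Blocks of the same color are disjoint and not adjacent.

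In setting (A), let $\Delta_R(i)$ be the difference between the posterior probabilities of $\sigma_i=1$ when all spins outside $\Lambda_R(i)$ are $+1$ and when they are all $-1$.
It depends only on the data in $\Lambda_R(i)$. By monotonicity it bounds the effect of any change of boundary condition.

The next lemma is an analogue of exponential decay in the planar random field Ising model \cite{DX,AHP}.
Related estimates for Gaussian observations appear in Ref.~\cite{Planted}.
We include a proof because we need uniformity in the prior and a general channel.

\begin{lemma}\label{lem:decay}
In setting (A) there is $\kappa>0$, depending only on $\beta$ and the channel, such that
\[
 \E\bigl[\Delta_R(i)\bigm|(\xi,\tau)\text{ outside }\Lambda_R(i)\bigr]\le Ce^{-3\kappa R}.
\]
\end{lemma}

\begin{proof}
All probabilities are conditional on $(\xi,\tau)$ outside $\Lambda_R(i)$.

{\it Step 1: the bound $CR^{-3}$.}
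Let $R$ be large. Given $\tau$, the image $\xi$ follows the posterior with its own boundary values.
Let $\sigma$ follow the posterior with plus boundary values.
Draw both site by site from their conditional laws, using common uniform variables, so that $\sigma\ge\xi$.
We treat the rings $\Gamma_m=\{j:|j-i|=m\}$ in the order $m=R,\dots,0$.
Within $\Gamma_m$ we first treat the neighbors of disagreements in $\Gamma_{m+1}$.

Let $d_m$ be the number of disagreements in $\Gamma_m$, and put $W_m=d_0+\dots+d_m$.
At any site, the two conditional probabilities differ by at most $\tanh4\beta$.
At most $d_{m+1}$ sites of $\Gamma_m$ are treated first. If they all agree, then so does every later site, by the Markov property.
Hence, given $\tau$ and the outer rings,
\begin{equation}
 W_m=0\ \text{ with probability at least }\ (1-\tanh4\beta)^{d_{m+1}}.
 \label{eq:kill}
\end{equation}

Since the two channel laws differ, there is a bounded function $\phi$ with $\E[\phi(\tau_j)|\xi_j]=\xi_j$.
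Put $Y_m(\sigma)=\sum_{j\in\Lambda_m(i)}(\sigma_j-\phi(\tau_j))$, so that $2W_m=Y_m(\sigma)-Y_m(\xi)$.
Hoeffding's inequality gives $\PP(|Y_m(\xi)|>x)\le2e^{-cx^2/R^2}$.
Given $\tau$ and the outer rings, the law of $\sigma$ on $\Lambda_m(i)$ is at most $e^{4\beta d_{m+1}}$ times that of $\xi$. Therefore
\[
 \PP\bigl(|Y_m(\sigma)|>x,\ d_{m+1}=d\bigr)\le2e^{4\beta d-cx^2/R^2}.
\]
Take $x=aR\sqrt{d+\log R}$ with a large constant $a$, and sum over $m$ and $d$.
With probability at least $1-R^{-3}$,
\begin{equation}
 W_m\le aR\sqrt{d_{m+1}+\log R}\qquad\text{for all }m<R.
 \label{eq:mass}
\end{equation}

Assume (\ref{eq:mass}), and suppose that $W_m\ge2aR\sqrt{\log R}$ at $m=\lfloor R/2\rfloor$.
From then on $W_{m+1}\ge W_m+W_m^2/(2a^2R^2)$, so a value $W$ doubles within $1+2a^2R^2/W$ steps.
Summing over doublings, $W_m$ exceeds $(2R+1)^2$ within $C\log R+2aR/\sqrt{\log R}<R/3$ steps, which is impossible.
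Thus $W_{\lfloor R/2\rfloor}<2aR\sqrt{\log R}$.
It follows that at least $R/5$ of the rings with $1\le m\le R/2$ have $d_m\le8a\sqrt{\log R}$.
Applying (\ref{eq:kill}) each time such a ring is met gives
\[
 \PP(\sigma_i\ne\xi_i)\le R^{-3}+\bigl(1-e^{-C\sqrt{\log R}}\bigr)^{R/5}\le2R^{-3}.
\]
The minus boundary is treated in the same way. The two probabilities add up to $\E\Delta_R(i)$.

{\it Step 2: exponential decay.}
We use the representation of Aizenman, Harel and Peled \cite{AHP}.
Give each edge $\langle jl\rangle$ a spin. If $\sigma_j=\sigma_l$, it equals this common value with probability $1-e^{-2\beta_{jl}}$. In all other cases it is $0$.
This defines a monotone Markov field on the subdivided lattice.

Take independent samples with plus and minus boundary values.
Their difference has constant sign on each disagreement cluster, and a cluster that misses the boundary can be exchanged between the samples without changing their joint weight.
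So $\Delta_R(i)$ is the probability that $i$ is joined to the boundary by a path on which the first sample exceeds the second.
This event is increasing in the first sample and decreasing in the second.

Such a path gives, after erasing loops, a chain of $m=\lfloor R/L\rfloor-2$ distinct visited cells whose blocks lie in $\Lambda_R(i)$.
There are at most $4^m$ chains, and each has at least $m/16$ cells of one color.
In each of these cells some site $j$ is joined to the outside of $\Lambda_L(j)$.
By monotonicity and the Markov property, the probability of this is at most $\prod_z\sum_{j\in z}\Delta_L(j)$, where the product runs over those cells.
Average over the data one block at a time and use Step 1. This gives $\E\Delta_R(i)\le4^m(C/L)^{m/16}$.
A large constant $L$ completes the proof.
\end{proof}

\subsubsection{Repair of atypical data}

From now on $r$ is large and
\[
 L=\lceil6\kappa^{-1}\log r\rceil .
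\]
In setting (A), call a cell $z$ {\it good} if $\sum_{i\in z}\Delta_L(i)\le e^{-\kappa L}$. This depends only on the data in $B_z$.
In setting (B), call every cell good.

We can discard only events of probability about $e^{-r}$, so we cannot assume that all cells in the window are good.
Instead we compare the data with a repaired copy. The copy is used only in the proof.

\begin{lemma}\label{lem:repair}
In setting (A), fix a family of at most $r^3$ cells.
With probability at least $1-e^{-2r}$ there are data $\tau^0$ that make every cell of the family good and agree with $\tau$ outside at most $\lceil4r/(\kappa L)\rceil$ blocks.
\end{lemma}

\begin{proof}
While the family contains a bad cell, take the first one, $z$, and redraw $(\xi,\tau)$ on $B_z$ from its conditional law given the outside.
Call this kernel $H_z$.
By Lemma~\ref{lem:decay} and Markov's inequality, the conditional probability that $z$ is bad is at most $CL^2e^{-2\kappa L}\le e^{-\kappa L}$.
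Hence $({\bf 1}_{z\text{ bad}}\PP)H_z\le e^{-\kappa L}\PP$ as measures.

Let $\nu_m$ be the law of the state after $m$ redrawings, restricted to the event that this many take place.
Then $\nu_0=\PP$ and $\nu_{m+1}\le\sum_z({\bf 1}_{z\text{ bad}}\nu_m)H_z$.
By induction $\nu_m\le(r^3e^{-\kappa L})^m\PP\le e^{-\kappa Lm/2}\PP$.
Take $m=\lceil4r/(\kappa L)\rceil$.
\end{proof}

\subsubsection{A dynamics that forgets locally}

Let $\pi^0$ be the posterior for $\tau^0$ in setting (A), and let $\pi^0=\pi$ in setting (B).
Goodness now refers to $\pi^0$.

A {\it round} goes through the $16$ colors in order.
For each cell $z$ of the current color, it redraws a set $U_z$ from its conditional law under $\pi^0$.
In (A) we take $U_z=B_z$. In (B) we take $B_z$ without the cells of earlier colors.
The sites of $U_z$ are drawn cell by cell, beginning with $z$, and row by row within each cell.
Each site is drawn by comparing a fresh uniform variable with its conditional distribution function.

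A round preserves $\pi^0$.
Its output on a cell depends only on the input and the random variables attached to cells within distance $\rho=48$.
The conditional law at any step depends on at most $CL$ spins, namely those adjacent to the part of $U_z$ not yet drawn.
So each uniform variable matters only through its position among $e^{CL}$ fixed thresholds.
We may therefore encode the randomness used for $U_z$ by one variable $\omega_z$ with at most $e^{CL^3}$ values.

For given $\omega$, call a cell {\it open} if the output of the round on that cell is not a constant function of the input.

\begin{lemma}\label{lem:forget}
A good cell is open with probability at most $e^{-\kappa L}$.
\end{lemma}

\begin{proof}
In setting (A) the round is monotone, so it suffices to compare the inputs all plus and all minus.
Just after $B_z$ is redrawn, the two probabilities of $\sigma_i=1$ differ by at most $\Delta_L(i)$, for every $i\in z$.

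Later updates do not increase this difference, by the censoring argument of Peres and Winkler \cite{Censor}.
Indeed, the law of the upper chain has an increasing density $f$ with respect to $\pi^0$.
An update replaces $f$ by its conditional expectation given the outside of a block, which is again increasing.
The update lowers the mean of $\sigma_i$ by the average conditional covariance of $f$ and $\sigma_i$, which is nonnegative by the FKG inequality.
The lower chain is symmetric. Summing over $i\in z$ proves the claim.

In setting (B), a cell does not change after its own turn.
Run the round on one fixed input.
Call a site {\it doubtful} if, during the turn of its own cell, its uniform variable lies within $C_0e^{-3\kappa L}$ of a threshold used in this run.
When $i\in z$ is drawn in that turn, the conditioning spins in $\Lambda_L(i)$ belong to $z$ or to neighboring cells of earlier colors.
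If these spins do not depend on the input and $i$ is not doubtful, then by (B) the value at $i$ does not depend on the input.
By induction, $z$ can be open only if a cell within distance $16$ contains a doubtful site.
This has probability at most $CL^2e^{-3\kappa L}\le e^{-\kappa L}$.
\end{proof}

\subsubsection{Rank of the transfer matrices}

We say that $K'$ approximates $K$ with {\it relative error} $\eta$ if $|K'-K|\le\eta K$ in every entry.
The following lemma is the main step.

\begin{lemma}\label{lem:rank}
For any constants $C_1,C_2$ there is $C_3$ such that the following holds for large $r$ and $R\le C_1r$.
It holds with probability at least $1-e^{-2r}$ in setting (A), and always in setting (B).
For all $-R-1\le y<y'\le R+1$ and every cut, $K_{y,y'}$ is approximated with relative error $e^{-C_2r\log r}$ by a function whose rank across the cut is at most
\[
 \chi=\bigl\lceil\exp\bigl(C_3\sqrt r(\log r)^2\bigr)\bigr\rceil .
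\]
\end{lemma}

\begin{proof}
Let $M=\lceil C_4r\rceil$, with $C_4$ to be chosen.
In setting (A), apply Lemma~\ref{lem:repair} to the $O(r^2)$ cells within $\rho M+2$ cells of the window, and fix $\tau$ and $\tau^0$.
The rest of the proof is for these fixed data. The case $y'=y+1$ has rank one, so let $y'\ge y+2$.

{\it Step 1: $K_{y,y'}$ as an expectation under $\pi^0$.}
Let $Q$ be the part of the window strictly between rows $y$ and $y'$, and let $\partial Q$ be its outer boundary.
Let $X$ be the part of $Q$ that lies in repaired blocks. It is empty in setting (B).
Put $S=\partial Q\cup X$, and let $\mathcal S$ be the set of cells that contain a site of $S$ or a neighbor of one. Then
\[
 |S|\le CrL,\qquad|\mathcal S|\le Cr,
\]
with $C$ independent of $C_4$.

Let $\zeta$ have law $\pi^0$, and let $\zeta^*$ be the most probable value of $\zeta_S$. Its probability is at least $q^{-|S|}$.
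For a configuration $\sigma$ on $S$ define
\[
 F(\sigma,\zeta)={\bf 1}\{\zeta_S=\zeta^*\}
 \prod_{\substack{\langle ij\rangle\\ i\in S,\ j\in Q\setminus X}}
 e^{J_{ij}(\sigma_i,\zeta_j)-J_{ij}(\zeta^*_i,\zeta_j)} .
\]
The weights of $\pi$ and $\pi^0$ agree on $Q\setminus X$.
By the Markov property, $\E F(\sigma,\zeta)$ is a constant times the partition function of $Q\setminus X$ with boundary condition $\sigma$. Hence
\begin{equation}
 K_{y,y'}=\text{const}\cdot\sum_{\sigma_X}w(\sigma)\,\E F(\sigma,\zeta).
 \label{eq:expect}
\end{equation}
Here $w>0$ is the product of the original site weights on $X$ and the edge weights between $X$ and $S$.
On $\partial Q$, the configuration $\sigma$ consists of the two row arguments of $K_{y,y'}$ and the frozen spins at the sides.

The product in $F$ lies between $e^{-8\beta|S|}$ and $e^{8\beta|S|}$.
So restricting the expectation in (\ref{eq:expect}) to an event $\mathcal G$ causes a relative error of at most
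\begin{equation}
 (qe^{16\beta})^{|S|}\,\PP(\mathcal G^c)\le e^{CrL}\,\PP(\mathcal G^c).
 \label{eq:discard}
\end{equation}

{\it Step 2: the history of $\zeta$ is small.}
Realize $\zeta=\zeta^0$ as the present state of a stationary sequence of rounds.
Round $t\ge0$ maps $\zeta^{t+1}$ to $\zeta^t$ using independent variables $\omega_{t,z}$.
A {\it node} is a pair $(t,z)$. It is open if $z$ is open in round $t$.

The {\it history} $\mathcal A$ is the smallest set of nodes with two properties.
It contains $\{0\}\times\mathcal S$, and with each open node $(t,z)$ it contains all $(t+1,z')$ with $|z'-z|\le\rho$.

Explore $\mathcal A$ one node at a time in a fixed breadth first order. Take $C_4$ so large that $M\ge2|\mathcal S|$.
If $|\mathcal A|>M$, then at least $M/(2(2\rho+1)^2)$ of the first $M$ explored nodes are open.
The list of their $M$ statuses determines which nodes these are, and all of them lie in good cells.
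Any given set of nodes contains a fraction $(2\rho+1)^{-2}$ whose statuses are independent.
Lemma~\ref{lem:forget} and a sum over the $2^M$ lists give
\begin{equation}
 \PP(|\mathcal A|>M)\le2^Me^{-cLM}.
 \label{eq:tail}
\end{equation}

{\it Step 3: a strip that meets little of the history.}
Put $\ell=\lceil L\sqrt M\rceil$.
Immediately to the right of the cut take $\ell$ consecutive vertical strips, each $2\rho+1$ cells wide.
Call a strip {\it light} if at most $M/\ell$ nodes of $\mathcal A$ have their cell in it.

Let $\Omega$ be the set of nodes with $t\le M$ and with cell within distance $\rho M$ of $\mathcal S$. It has $O(r^3)$ elements.
Let $\mathcal G$ be the event that $\mathcal A\subset\Omega$ and some strip is light.
This event occurs whenever $|\mathcal A|\le M$.
By (\ref{eq:discard}) and (\ref{eq:tail}), for large $C_4$ the restriction of (\ref{eq:expect}) to $\mathcal G$ has relative error at most $e^{-C_2r\log r}$.
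It remains to bound its rank.

{\it Step 4: factorization.}
A {\it labeling} assigns to each node either a blank or a pair consisting of a status (open or not) and a configuration of its cell.
All nodes outside $\Omega$ are blank. A labeling is {\it consistent} with $\omega$ if the following hold.
\begin{enumerate}
\item[(i)] A node $(t,z)$ is nonblank exactly when either $t=0$ and $z\in\mathcal S$, or some $(t-1,z')$ with $|z'-z|\le\rho$ is labeled open.
\item[(ii)] Each nonblank node $(t,z)$ has the status prescribed by $\omega$. Its configuration is the output of round $t$ on $z$, computed from $\omega$ and, if the node is open, from the labels at $(t+1,z')$ with $|z'-z|\le\rho$.
\end{enumerate}
Induction upward in $t$ shows that the nonblank nodes of a consistent labeling form $\mathcal A$.
Induction downward shows that their configurations are those of $\zeta^t$.
Thus there is exactly one consistent labeling if $\mathcal A\subset\Omega$, and none otherwise.

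The function $F$ depends on $\zeta$ only through the labels at $t=0$.
So $\E[F;\mathcal G]$ is a sum over the labelings that have a light strip. Each term is $F$ times the probability that the labeling is consistent.
Insert this in (\ref{eq:expect}) and group the contributions by the following {\it record}:
\begin{itemize}
\item the leftmost light strip and all labels in it;
\item the variables $\omega_{t,z'}$ with $|z'-z|\le\rho$ for some nonblank node $(t,z)$ of that strip;
\item the spins $\sigma_i$ with $i\in X$ in that strip;
\item the spins of rows $y$ and $y'$ between the cut and the right edge of that strip.
\end{itemize}

Fix a record. Every remaining label and every remaining spin of $\sigma$ lies to the left or to the right of the strip.
No factor of $w$ or $F$, and no condition in (i) or (ii), involves both sides, because the strip is $2\rho+1$ cells wide.
Condition (ii) inside the strip uses only recorded variables $\omega$.
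On the left and on the right it uses disjoint sets of variables $\omega$, which are independent.
The requirement that no earlier strip be light involves only the left side.

The sum for this record is therefore a product of three factors.
The first is a function of the row spins left of the cut.
The second is the indicator of the recorded row spins, and the third is a function of the row spins right of the strip.
So the sum has rank at most one across the cut.

A record has at most $M/\ell$ nonblank nodes.
For each there are $O(r^3)$ positions, and $e^{CL^3}$ choices for its label, the nearby variables $\omega$ and the spins of $X$ in its cell.
This accounts for all recorded spins of $X$, since their cells belong to $\mathcal S$.
The strip and the row spins give $e^{C\ell L}$ further choices.
The logarithm of the rank is thus at most
\[
 C\ell L+C\frac M\ell\,(L^3+\log r)\le C\sqrt M\,L^2\le C_3\sqrt r(\log r)^2 .\qedhere
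\]
\end{proof}

A simple example shows where the square root comes from.
At zero field, join columns $1-j$ and $j$ of one row by nested paths of $4j-1$ edges with coupling $\beta$, for $j=1,\dots,m$. Set all other couplings to zero.
Then $K\propto\prod_j\{1+(\tanh\beta)^{4j-1}\sigma_{1-j}\sigma_j\}$.
Across the central cut it has $2^m$ nonzero singular values, whose ratios are at least $e^{-Cm^2}$.
Relative error $e^{-r}$ therefore requires rank $e^{c\sqrt r}$ in this example.

\section{Results}
\label{sec:results}

\subsection{Accuracy of the thermal averages}

\begin{theorem}\label{thm:main}
Let $0<\epsilon<e^{-3}$ and $r=\log(1/\epsilon)$.
In settings (A) and (B), the parameters $R$ and $\chi$ can be chosen independently of $N$ and of the data so that the method of \S\ref{sec:method} uses at most $\exp(C\sqrt r(\log r)^2)$ operations per pixel and, for each pixel $o$,
\[
 \max_s\bigl|\tilde\pi_o(s)-\pi(\sigma_o=s)\bigr|\le\epsilon .
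\]
In setting (A) this holds with probability at least $1-\epsilon$ over the data. In setting (B) it always holds.
\end{theorem}

\begin{proof}
It suffices to treat large $r$, since we may decrease $\epsilon$ and enlarge $C$.
Take $R$ of order $r$, with a large constant.
By Lemma~\ref{lem:decay} and Markov's inequality in (A), or directly in (B), the window marginal (\ref{eq:window}) is within $\epsilon/2$ of the true marginal.
In (A) this fails with probability at most $\epsilon/2$.
Take $\chi$ from Lemma~\ref{lem:rank}, assume its conclusion, and put $\eta=e^{-C_2r\log r}$.

Let $\eta_j$ bound the relative errors after $j$ levels of merging, with $\eta_0=0$.
The exact matrices in (\ref{eq:compose}) are nonnegative.
So, as long as $\eta_j\le1$, a product formed at the next level has relative error at most $3\eta_j$ with respect to the exact matrix $K$.
Across every cut it is then within Frobenius distance $(3\eta_j+\eta)\|K\|_F$ of rank $\chi$.

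Any two entries of $K$ have ratio at most $e^{4\beta n}$, because the arguments enter only through at most $2n$ edge weights.
Hence $\|K\|_F\le q^ne^{4\beta n}\min K$. By (\ref{eq:svd}),
\begin{equation}
 \eta_{j+1}\le3\eta_j+\sqrt n\,q^ne^{4\beta n}(3\eta_j+\eta)\le e^{Cn}(\eta_j+\eta).
 \label{eq:amplify}
\end{equation}
There are $\log_2(R+1)$ levels, so the final relative error is at most $e^{Cn\log n}\eta$.
For large $C_2$ this is less than $\epsilon/100$.
All exact terms in (\ref{eq:window}) are nonnegative, so the normalized result is within $\epsilon/2$ of the window marginal.
The total failure probability in (A) is at most $\epsilon/2+e^{-2r}\le\epsilon$, and the cost is $O(n^2\chi^6)$.
\end{proof}

Exact real arithmetic is not essential.
Rescale each compressed product to unit norm, with isometric factors, which does not affect the output.
A backward error $2^{-m}$ in one matrix factorization then adds at most $\chi^{Cn}2^{-m}$ to the right side of (\ref{eq:amplify}).
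So $m=Cr^2$ digits suffice, and the same bound holds for bit operations once the weights are given to this precision.

\subsection{The MPM estimate and the partition function}

\begin{corollary}
In setting (A) with Gaussian noise, the method returns the MPM estimate exactly, at all $N$ pixels, with probability at least $1-C/N$.
For large $N$ it uses at most
\[
 N\exp\bigl(C\sqrt{\log N}(\log\log N)^2\bigr)=N^{1+o(1)}
\]
operations.
\end{corollary}

\begin{proof}
Take $\epsilon=N^{-2}$ and output the state with the larger $\tilde\pi_i$.
We have $\langle\sigma_i\rangle=\tanh(h\tau_i+u_i)$, where $h\ne0$ is fixed by the channel and $u_i$ depends only on the other data.
Given $\xi$ and those data, $\tau_i$ has a bounded density. Hence $\PP(|\langle\sigma_i\rangle|\le2\epsilon)\le C\epsilon$.
By Theorem~\ref{thm:main}, the sign at each pixel is wrong with probability at most $C\epsilon$. Sum over the pixels.
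\end{proof}

\begin{corollary}\label{cor:Z}
In setting (B), for $0<\epsilon<e^{-3}$, the partition function $Z$ can be computed deterministically with relative error $\epsilon$ in $N\exp(C\sqrt r(\log r)^2)$ operations, where now $r=\log(N/\epsilon)$.
In particular this holds for the square lattice ferromagnet with arbitrary fields at every $\beta<\beta_c$.
\end{corollary}

\begin{proof}
Fixing a spin gives a system of the form (\ref{eq:pi}) that satisfies (B) with the same constants.
Visit the sites in order. At each site compute the current marginal to accuracy $\epsilon/(8qN)$, and fix the spin in the state with the largest estimate.
The true conditional probability of that state is at least $1/(2q)$, so it is known with relative error $\epsilon/(4N)$.
Finally, $Z$ is the weight of the resulting configuration divided by the product of these probabilities.
\end{proof}

\subsection{Limit on the convergence speed}

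The counting exponential time hypothesis implies that no deterministic algorithm counts the satisfying assignments of a 3-CNF formula with $m$ clauses in time $e^{o(m)}$ \cite{Dell}.
The reduction below combines polynomial interpolation with the known idea that planar Ising models with complex fields can simulate other models \cite{VDB}.

\begin{theorem}\label{thm:lower}
Assume the counting exponential time hypothesis, and fix $\beta>0$ with $e^{2\beta}$ rational.
Consider Ising models on $N$ sites of the square lattice, with couplings in $\{0,\beta\}$ and fields $h_i$ such that each $e^{2h_i}$ is a rational number with $O(\log N)$ digits.
No deterministic algorithm computes $\langle\sigma_i\rangle$ to accuracy $e^{-r}$ for all these models in time $N^{O(1)}e^{o(\sqrt r)}$.
\end{theorem}

\begin{proof}
In variables $x_i\in\{0,1\}$ the partition function is, up to a known factor,
\[
 Z=\sum_x\prod_i\lambda_i^{x_i}\prod_{\langle ij\rangle:\,\beta_{ij}=\beta}v^{x_ix_j},\qquad v=e^{4\beta}.
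\]
First allow complex activities $\lambda_i$.
Summing out the middle site of a path with two edges, with activity $\lambda$, gives $1+\lambda v^{x+x'}$.
Up to a nonzero constant and nonzero activities at the ends, which we can compensate, this equals $u^{xx'}$ with
\[
 u=\frac{(1+\lambda)(1+\lambda v^2)}{(1+\lambda v)^2}.
\]
Every $u\ne1$ is obtained with $1+\lambda$ and $1+\lambda v$ nonzero.
For $u=0$ take $\lambda=-v^{-2}$, and otherwise take any root of the resulting quadratic equation.

A site with activity $1$ or $-1$, joined to other sites by edges with $u=-1$, forces their sum to be even or odd respectively.
This gives equality, negation and exclusive or. Three exclusive or gates make a planar crossing of two wires.
A site with activity $-1$, joined to three sites by edges with $u=0$, gives their logical or.
Since $u=v$ is also available, the edges $u=-1$ and $u=0$ can be realized by paths of length $4$, and so can equality.
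Appending equalities, each of the three can be realized by a path of any length divisible by $4$.

Given a formula with $m$ clauses, draw its variables as vertical wires, and carry each literal to its clause by a horizontal wire.
This is an $O(m)\times O(m)$ array of tiles from a fixed finite list.
Draw each tile on a grid, magnify by $4$, and give coupling $0$ to all unused edges.
We obtain a model with $N=O(m^2)$ sites whose activities come from a fixed finite list of algebraic numbers.
Its partition function is the number of satisfying assignments times a known factor, whose modulus lies between $e^{-CN}$ and $e^{CN}$.

Replace each number in the list by a variable. Then $Z$ is a polynomial of degree at most $N$ in each of a bounded number of variables.
Interpolate it from the grid with coordinates $1+j/N$, $0\le j\le N$.
This grid has $N^{O(1)}$ points, and the values of $Z$ there are at most $e^{CN}$.
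The Lagrange coefficients at the target are also at most $e^{CN}$, because $N^N/(j!(N-j)!)\le(2e)^N$.
So the count is determined once each grid value is known with relative error $e^{-C'N}$.

Each grid value is the partition function of a model in the stated class.
As in Corollary~\ref{cor:Z}, it is obtained from $N$ thermal averages of accuracy $e^{-r}$ with $r=O(N)=O(m^2)$.
The assumed algorithm would therefore count the assignments in time $e^{o(m)}$.
\end{proof}

For $\beta<\beta_c$ all of these models lie in setting (B).
Under the hypothesis, Theorems~\ref{thm:main} and \ref{thm:lower} thus identify the optimal exponent of $r$ for this class as $1/2$.

\section{Discussion}

We have shown that, for the nearest neighbor ferromagnetic prior with correctly specified parameters, a deterministic computation can replace sampling at every temperature.
Its error decreases faster than any power of the cost, whereas the error of a sample average decreases as the inverse square root.
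The reason is geometric. At accuracy $e^{-r}$, correlations may extend over a distance of order $r$.
However, the history that carries them has total volume only of order $r$, up to logarithms.
Among $\sqrt r$ parallel lines, one therefore meets only about $\sqrt r$ of it.

The results are asymptotic. The constants are large, they deteriorate as the noise grows, and we have not tested the method numerically.
The method is a finite computation in a window, not a fixed point iteration like the naive mean field equations.
Merging in pairs matters in the proof, since compression after every row would apply the factor in (\ref{eq:amplify}) about $n$ times.

Several questions remain open.
Below the critical temperature we have not treated incorrect hyperparameters or the partition function.
The lower bound concerns worst case fields, and we do not know whether typical data in setting (A) allow an exponent below $1/2$.
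It would also be of interest to remove the factor $(\log r)^2$ from Lemma~\ref{lem:rank}, which would match the law proposed in Ref.~\cite{OHA}.

\end{document}
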